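# THE RATE OF CONVERGENCE OF DYKSTRA'S ALGORITHM FOR POLYHEDRAL SETS IS NOT COMPUTABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many half spaces with a common point, the error after $k$ cycles of Dykstra's algorithm is at most $\rho c^k$ with $c<1$. We show that the best constant $c^*$ cannot be computed from rational data. For each rational $\gamma\in(0,1)$, no algorithm can distinguish the lists of half spaces on which the iteration terminates from every starting point from those with $c^*=\gamma$. The rates attained with rational data are exactly the numbers in $[0,1)$ that are upper limits of computable sequences of rationals. Even when $c^*$ is known and admits a finite $\rho$, no such $\rho$ can be computed in general. These constructions use linearly dependent normals. For a given starting point, termination remains undecidable and the rate uncomputable on a fixed cone with independent, nearly orthogonal normals, and for isotone regression on a fixed partially ordered set. All results refer to exact arithmetic.

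**Key words.** Dykstra's algorithm, Hildreth's algorithm, rate of convergence, finite termination, isotone regression, undecidability

**AMS subject classifications.** Primary, 41A65; Secondary, 65F10, 03D35

## 1. Introduction.

Consider an ordered list of half spaces $H_i=\{x\in\mathbb R^d\mid\langle a_i,x\rangle\le f_i\}$, $0\le i\le n-1$, with nonempty intersection $H$. Starting from $x_0$ and zero corrections $e_{-n},\dots,e_{-1}$, Dykstra's algorithm computes

$$x_{m+1}=P_{H_{m\bmod n}}(x_m+e_{m-n}),\qquad e_m=x_m+e_{m-n}-x_{m+1}.$$

The iterates tend to the nearest point $P_H(x_0)$ [3]. The convergence is linear, by results of Iusem and De Pierro [7] and Deutsch and Hundal [4]. After $k$ cycles,

$$\|x_{kn}-P_H(x_0)\|\le\rho c^k,\tag{1.1}$$

where $c<1$ can be calculated from the normals and $\rho$ depends on $x_0$. We define

$$c(x_0)=\limsup_{k\to\infty}\|x_{kn}-P_H(x_0)\|^{1/k},\qquad c^*=\sup_{x_0}c(x_0).$$

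Thus $c^*$ is the infimum of the constants that can be used in (1.1). We say that the algorithm *terminates* if $x_m=P_H(x_0)$ for all large $m$.

Perkins [13] pointed out that (1.1) does not provide a usable error bound, because $\rho$ is not known beforehand. He replaced it by a bound that is evaluated during the run, and applied that bound to independent normals and to isotone regression. This leaves the question of how much of the true behavior of the error can be determined in advance.

Further upper estimates are given by Pang [11] and by Wang and Pong [18]. Park [12] has recently characterized the worst contraction of the dual energy over one cycle, which is a different quantity from $c^*$. Bauschke, Burachik, Herman, and Kaya [1] give sufficient conditions for termination and examples of long stalling, and Vestini and Kempf [17] compute the length of a stall. For hyperplanes the question has a complete answer: $c^*$ is the spectral radius of an explicit matrix, and termination is decided by linear algebra.

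We prove that no effective answer exists for half spaces. Section 2 contains three results for rational data.

- The cases $c^*=0$ and $c^*=\gamma$ cannot be told apart, for any fixed rational $\gamma\in(0,1)$. Hence no algorithm estimates $c^*$ with a better error guarantee than the constant guess $1/2$ (Theorem 2.7).
- The possible values of $c(x_0)$ are exactly the upper limits in $[0,1)$ of computable sequences of rationals. Each is also a value of $c^*$ (Theorem 2.9).
- Knowledge of $c^*$ does not make an accompanying $\rho$ computable (Theorem 2.10).

These statements concern sharp constants, so they do not conflict with the bounds of [4] and [13].

The lists constructed in section 2 contain pairs of opposite half spaces, and their intersection is $\{0\}$. Section 3 treats cones with interior. We show that termination is undecidable, and $c(x_0)$ uncomputable, for a fixed cone whose Gram matrix is arbitrarily close to the identity and for a fixed isotone cone (Theorem 3.5). We also show that both can be determined when the active normals are independent and their multipliers are positive.

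Several ingredients have a history. The simulation of machines by piecewise linear maps is classical [8, 14], and it was used in [2] to prove that stability of saturated linear systems is undecidable. Šíma, Orponen, and Antti-Poika [15] obtained universality for symmetric analog networks driven by an external clock. The representation of contractions by products of projections is studied by Oikhberg [10]. Theorem 2.9 resembles in form the characterization of entropies by Hochman and Meyerovitch [6]. The difficulty here is that the simulation must be carried out by a convergent projection method, whose corrections remember earlier steps, and that for $c^*$ it must be controlled from every starting point.

## 2. Definitions, lemmas, and main theorems.

A list is *rational* if all $a_i$ and $f_i$ are rational, and *homogeneous* if all $f_i=0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $|v|$ for the $\ell_1$ norm, $v_+$ for the componentwise positive part, and $\mathbf 1$ for a vector of ones. The notation $\alpha_k\asymp\alpha'_k$ means that $b\alpha'_k\le\alpha_k\le b'\alpha'_k$, where $b,b'>0$ do not depend on $k$ and can be computed from the data of the construction.

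The correction belonging to $H_i$ has the form $\lambda_ia_i$, with a *multiplier* $\lambda_i\ge0$ that is initially zero. A step then takes Hildreth's form [5]:

$$g=\frac{\langle a_i,x\rangle-f_i}{\|a_i\|^2},\qquad \lambda_i'=(\lambda_i+g)_+,\qquad x'=x-(\lambda_i'-\lambda_i)a_i.\tag{2.1}$$

**Lemma 2.1.**

(a) *The point $x'$ lies on the segment from $x$ to its projection onto the boundary of $H_i$. It equals that projection if $\lambda_i+g\ge0$.*

(b) *For a homogeneous list, no step increases $\|x\|$, and the steps are positively homogeneous in $(x,\lambda)$.*

(c) *Consecutive steps for $\{\langle a,x\rangle\le0\}$ and $\{\langle a,x\rangle\ge0\}$ project $x$ onto $a^\perp$, whatever the multipliers are.*

*Proof.* The number $\lambda_i'-\lambda_i=\max(g,-\lambda_i)$ lies between $0$ and $g$. This gives (a), and (b) follows. In (c), both steps move $x$ along $a$. The first ends in the first half space, so $g\ge0$ in the second. ∎

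We may therefore include hyperplanes through the origin in our lists. We may also include rational subspaces, since projection onto such a subspace is a product of projections onto hyperplanes with mutually orthogonal rational normals.

For $N\ge2$ put $u_j=(N-j,j)\in\mathbb R^2$. Projecting $(1,0)$ successively onto the lines $\mathbb Ru_1,\dots,\mathbb Ru_N$ gives a point $(0,\kappa)$, where $\kappa=\kappa_N\in(0,1)$ is rational. The number $\kappa_N$ is the product of the cosines of $N$ angles of size $O(1/N)$. Hence $\kappa_N\to1$.

**Lemma 2.2.** *Let $T$ be a rational $D\times D$ matrix with $\|T\|\le\beta<1$, where $\beta$ is rational. One can compute a list of rational hyperplanes in $\mathbb R^D\times\mathbb R^{5D}$ whose projections carry $(x,0)$ to $(Tx,0)$ for every $x$. Its length depends only on $D$ and $\beta$.*

*Proof.* A rational positive semidefinite matrix of order $D$ can be written as $R^{\rm T}R$ with $R$ rational of size $4D\times D$. To see this, use symmetric elimination and write each pivot as a sum of four rational squares.

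Choose $N$ with $\kappa^2\ge\beta$, put $S=T/\kappa^2$, and write $I-S^{\rm T}S=R^{\rm T}R$. Then $Vx=(Sx,Rx)$ and $V_0x=(x,0)$ are rational isometries into $\mathbb R^{5D}$. By the planar calculation above, the projections onto

$$\{((N-j)y,\,jVy)\mid y\in\mathbb R^D\},\qquad j=1,\dots,N,$$

carry $(x,0)$ to $(0,\kappa Vx)$. Now use the corresponding subspaces for $V_0$, in the order $j=N,\dots,0$. The first projection gives $(0,\kappa V_0Sx)$, and the last gives $(\kappa^2Sx,0)$. ∎

Thus any rational strict contraction can be applied to selected coordinates without affecting the others. Rectangular matrices are padded with zeros, so that vacated coordinates become zero.

We need two nonlinear devices. A *gate* on a coordinate $w$ is the half space $\{w\le0\}$. By (2.1), it replaces $\lambda$ by $\lambda'=(\lambda+w)_+$ and $w$ by $w-(\lambda'-\lambda)$.

A *valve* acts on an input coordinate $w$ and an output coordinate $w'$ that is zero on entry. It consists of the half spaces

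$$\{jw-(N-j)w'\le0\},\qquad j=1,\dots,N,$$

followed by the hyperplane $\{w=0\}$.

**Lemma 2.3.** *There are $b_1,\dots,b_N>0$ with the following property. Suppose that the $N$ multipliers of a valve are $b_1E,\dots,b_NE$, where $E\ge0$ is called its credit.*

(a) *If $E+w\ge0$, the output is $\kappa w$ and the credit becomes $E+w$.*

(b) *If $E=0$ and $w\le0$, the output is zero and the credit remains zero.*

*Proof.* The $j$th boundary is $\mathbb Ru_j$, and its normal has inner product $N>0$ with $u_{j-1}$. If the first $j-1$ steps are projections onto the boundaries, the $j$th step therefore has $g=b_jw$ for a constant $b_j>0$. Part (a) follows by induction from Lemma 2.1(a). In (b), the point $(w,0)$ lies in all $N$ half spaces, and only the final hyperplane moves it. ∎

A *reversed valve* has the opposite normals. If $E-w\ge0$, it outputs $\kappa w$ and its credit becomes $E-w$. If $E=0$ and $w\ge0$, it outputs zero and its credit remains zero.

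The sequences that we shall reproduce are the *rectified sequences*

$$v_{j+1}=(Mv_j)_+,\qquad v_0\ge0,\tag{2.2}$$

where $M$ is a rational $s\times s$ matrix and $v_0$ is rational. Throughout, $C\ge1$ is an integer bounding the absolute column sums of $M$. In particular, $|v_{j+1}|\le C|v_j|$.

A gate computes a positive part only when its multiplier is zero. We therefore use gates alternately to compute and to reset. Put $B=2C\mathbf 1\mathbf 1^{\rm T}$. For rational $\varepsilon>0$, a *round* is the following operation on $z=(z',z'')\in\mathbb R^{2s}$.

1. Apply $T_1(z',z'')=(w,w,\varepsilon z')$, where $w=\varepsilon Bz''+\varepsilon^3(B-M)z'$.
2. Apply a gate to each coordinate of the second copy of $w$.
3. Apply $T_2(w,\tilde w,\zeta)=(\varepsilon(w-\tilde w),\varepsilon\zeta)$.

As $\varepsilon\to0$, both $\|T_1\|$ and $\|T_2\|$ are $O(\varepsilon)$, with constants depending only on $s$ and $C$.

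**Lemma 2.4.** *Suppose that $\delta=\varepsilon^4\le1/(3C)$. Start from $z_0=(-\varepsilon v_0,\varepsilon^3v_0)$ with zero multipliers, and let $z_k$ be the result of $k$ rounds that use the same gates. Then*

$$\|z_k\|\asymp\varepsilon^{2k}|v_{\lfloor k/2\rfloor}|.$$

*A round applied to the zero vector returns zero and leaves the multipliers of the gates unchanged.*

*Proof.* Let $\lambda^k$ be the vector of gate multipliers after round $k$. Put $y_k=\lambda^k-\lambda^{k-1}$ for $k\ge1$, and $y_{-1}=v_0$, $y_0=-v_0$. The definition of a round gives

$$z_k=(\varepsilon y_k,\varepsilon^3y_{k-1}),\qquad \lambda^k=(\lambda^{k-1}+w_k)_+,\qquad w_k=\delta\bigl(By_{k-2}+(B-M)y_{k-1}\bigr).$$

We claim that $\lambda^{2j}=0$ and $y_{2j-1}=-y_{2j}=\delta^jv_j$. This holds for $j=0$. Assume it for $j$, and write $u=\delta^jv_j$ and $u'=\delta^{j+1}v_{j+1}$. Then $w_{2j+1}=\delta Mu$, so $\lambda^{2j+1}=y_{2j+1}=u'$. Since $|u'|\le C\delta|u|$, each component of $w_{2j+2}$ is at most

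$$\delta(-2C|u|+3C|u'|)\le-C\delta|u|\le-|u'|.$$

Thus $\lambda^{2j+2}=0$ and $y_{2j+2}=-u'$. This proves the claim and the estimate. The last assertion is immediate. ∎

The next proposition is the main step. Its list erases all information about $x_0$ except one scale factor, and then follows a prescribed rectified sequence at a prescribed speed.

**Proposition 2.5.** *Given $s$, $C$, and a rational $\gamma\in(0,1)$, there are integers $L,d,n$ with the following property. From $M$ and $v_0$ one can compute a rational homogeneous list of $n$ half spaces in $\mathbb R^d$, with intersection $\{0\}$, such that for every $x_0$*

$$\|x_{kn}\|\asymp\tau\,\gamma^k\,\bigl|v_{\lfloor(k-2+L)/(2L)\rfloor}\bigr|,\qquad k\ge2.\tag{2.3}$$

*Here $\tau$ is the positive part of the first coordinate of $x_0$, and the implied constants do not depend on $x_0$.*

*Proof.* Choose a rational $\beta\in(0,1)$ with $\beta^6>\gamma^{1/2}$, and use valves with $\kappa\ge\beta$. Put $\mu=\beta^4\kappa^2$, so that $\mu>\gamma^{1/2}$. For even $L$ let $\varepsilon=\gamma^{L/2}$. Since $\varepsilon/\mu^L\to0$, we can fix $L$, depending only on $s,C,\gamma$, such that

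$$\varepsilon^4\le1/(3C),\qquad\|\mu^{-L}T_1\|\le1/2,\qquad\|T_2\|\le1/2.$$

The first coordinate is called $\xi$. The others are a scalar $\pi$, a vector $U=(U_1,\dots,U_L)$ with $U_i\in\mathbb R^{2s}$, and the auxiliary coordinates needed by the devices. Choose a rational $\eta>0$ with $\beta(1+2\eta\|\mathbf 1\|)<1$, where $\mathbf 1\in\mathbb R^{2sL}$. Let $Z$ be a positive rational multiple of $(z_0,0,\dots,0)$ with $\|Z\|\le\eta(1-\beta)$, and put

$$Y=\kappa(2-\kappa)\eta\mathbf 1+Z.$$

One cycle consists of the following operations.

1. Set all coordinates other than $\xi$ and $U$ to zero.
2. Pass $\xi$ through a valve. Replace its output $y$ by $(\xi,\pi)=(-y/2,-y/2)$. Apply a gate to $\xi$, and then replace $(\xi,\pi)$ by $(\xi/2,(\pi-\xi)/2)$.
3. Replace $(U,\pi)$ by $\beta(U+\eta\pi\mathbf 1,\pi)$. Pass each coordinate of $U$ through its own valve.
4. Replace $(U,\pi)$ by $\beta(U-2\eta\pi\mathbf 1,\pi)$. Pass each coordinate of $U$ through its own reversed valve.
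5. Replace $(U,\pi)$ by $\beta(U+\pi Y,0)$.
6. Apply a round to $U_1$, with $\mu^{-L}T_1$ in place of $T_1$.
7. Shift the blocks of $U$ cyclically by one place and multiply them by $\beta$.

The norms of all these linear maps are bounded by a number less than one that depends only on $s,C,\gamma$. By Lemma 2.2 the cycle is a rational homogeneous list whose length and dimension depend only on these three quantities.

*The first cycle.* All credits are zero. The valve in operation 2 outputs $\kappa\tau$ and acquires credit $\tau$. The gate receives a nonpositive number and does nothing. Operation 2 therefore ends with $\xi=-\kappa\tau/4$ and $\pi=0$.

The valves in operation 3 have nonnegative outputs and acquire nonnegative credits. The reversed valves then output zero and keep credit zero. Thus $U=0$ from operation 5 onward, and the gates of the round keep zero multipliers.

*The second cycle.* The valve in operation 2 has enough credit for its input, and it outputs $-\kappa^2\tau/4$. The gate receives $\kappa^2\tau/8$ and sets it to zero. Operation 2 ends with $\xi=0$ and $\pi=\pi_0:=\kappa^2\tau/16$.

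Each valve in operation 3 receives $\beta\eta\pi_0$, and each reversed valve receives $-(2-\kappa)\beta^2\eta\pi_0$. All of these valves now have credit at least $\beta^2\eta\pi_0$. By the choice of $Y$, operation 5 gives $U=\beta^3\pi_0Z$.

*The later cycles.* From now on $\xi=\pi=0$. By Lemma 2.1(b) and operation 7, each cycle multiplies $\|x\|$ by at most $\beta$. The absolute values of all later inputs to any valve in operation 3 or 4 therefore have sum at most

$$\frac{\beta^3\pi_0\|Z\|}{1-\beta}\le\beta^3\eta\pi_0.$$

This does not exceed its credit. By induction, Lemma 2.3(a) or its reversed form always applies. Consequently operations 3, 4, 5, and 7 together shift $U$ and multiply it by $\mu$.

At most one block of $U$ is nonzero. It enters operation 6 in cycles $2,2+L,2+2L,\dots$. Between these visits it is multiplied by $\mu^L$, which the modified $T_1$ cancels. In the intervening cycles the round receives zero, and its multipliers do not change.

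After cycle $k\ge2$ this block is therefore $\tau z_{1+\lfloor(k-2)/L\rfloor}$, multiplied by one of $L$ fixed positive rational numbers. Lemma 2.4 and $\varepsilon^2=\gamma^L$ give (2.3). Finally, $x_m\to0$ for every $x_0$, so $H=\{0\}$. ∎

We next choose the rectified sequence. A *counter machine* has a finite set $Q$ of states and $r$ counters holding nonnegative integers. It has one instruction for each pair $\iota=(q,S)$, where $q$ is the present state and $S$ is the set of counters that are zero. The instruction gives the next state and increments $\Delta_{\iota i}\in\{-1,0,1\}$, with $\Delta_{\iota i}\ge0$ for $i\in S$.

By Minsky's theorem [9], there is a *universal* counter machine. From any Turing machine one can compute an initial configuration of it that leads to a designated halting state if and only if the Turing machine halts on the empty tape.

Assign a rational *weight* $\varphi_\iota\in[0,1]$ to each instruction. Let $t_j$ be the product of the weights used in the first $j$ steps of a run. The following is a homogeneous version of a standard encoding; compare [8, 14].

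**Lemma 2.6.** *From a weighted counter machine one can compute $M$, and from its initial configuration one can compute $v_0$, such that*

$$t_{\lfloor i/3\rfloor}\le|v_i|\le(2r+1)\,t_{\lfloor i/3\rfloor},\qquad i\ge0.$$

*The numbers $s$ and $C$ depend only on $r$ and the number of states.*

*Proof.* We use three groups of coordinates, which $M$ maps cyclically into one another. At time $3j$ only the first group can be nonzero. It contains numbers $p_q$, $q\in Q$, equal to $t_j$ for the present state and zero otherwise. It also contains $y_i=t_j2^{-n_i}$, where $n_i$ is the content of counter $i$. Write $t=\sum_qp_q$.

The second group receives copies of $p$ and $y$, together with $\zeta_i=(2y_i-t)_+$. Thus $\zeta_i=t$ if $n_i=0$, and $\zeta_i=0$ otherwise. For $\iota=(q,S)$ consider the linear expression

$$m_\iota=(t-p_q)+\sum_{i\in S}(t-\zeta_i)+\sum_{i\notin S}\zeta_i.$$

It is zero for the applicable instruction and at least $t$ for every other one. The third group receives $(t-m_\iota)_+$ and $(y_i-m_\iota)_+$ for all $\iota$ and $i$. Finally, the first group receives

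$$p'_q=\sum_{\iota\text{ leading to }q}\varphi_\iota(t-m_\iota)_+,\qquad y'_i=\sum_\iota\varphi_\iota2^{-\Delta_{\iota i}}(y_i-m_\iota)_+.$$

This encodes the next configuration. The norm bounds follow by inspection. All entries of $M$ have modulus at most $r+2$, so we may take $C=s(r+2)$. ∎

Combining this lemma with Proposition 2.5 gives lists for which

$$\|x_{kn}-P_H(x_0)\|\asymp\tau\,\gamma^k\,t_{j(k)},\qquad j(k)=\Bigl\lfloor\frac{k-2+L}{6L}\Bigr\rfloor,\quad k\ge2.\tag{2.4}$$

The integer $L$ does not depend on the weights, so they may be chosen after $L$ is known. We can now prove the first main result.

**Theorem 2.7.** *For every rational $\gamma\in(0,1)$ there are $d$, $n$, and an algorithm that converts each Turing machine into a rational homogeneous list of $n$ half spaces in $\mathbb R^d$ with the following properties.*

(a) *If the machine halts, Dykstra's algorithm terminates for every $x_0$, and $c^*=0$.*

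(b) *Otherwise $c(x_0)=\gamma$ for every $x_0$ with positive first coordinate, and $c^*=\gamma$.*

*Consequently, for no $\alpha<1/2$ is there an algorithm that computes $c^*$ with error at most $\alpha$ for all rational homogeneous lists.*

*Proof.* Use the universal counter machine, with weight zero in the halting state and weight one elsewhere. Then $t_j$ is eventually zero in case (a) and identically one in case (b). Both statements follow from (2.4). If $\gamma>2\alpha$, an estimate with error at most $\alpha$ would separate the two cases and decide the halting problem. ∎

To determine all possible rates, we need a machine that uses certain instructions with a prescribed frequency.

**Lemma 2.8.** *Let $\theta$ be the lower limit of a computable sequence of rationals in $(0,1)$. There are a counter machine, an initial configuration, and a set of marked instructions such that the number $N_j$ of marked steps among the first $j$ satisfies $\liminf N_j/j=\theta$.*

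*Proof.* Write the sequence as $\theta_i=p_i/(p_i+q_i)$ with computable positive integers $p_i,q_i$. The machine runs two programs simultaneously on separate counters. It works in stages of lengths $\ell_1,\ell_2,\dots$, and we put $\ell_0=0$. The initial configuration contains $p_1$ and $q_1$.

During stage $i$, the first program repeats a pattern of $p_i$ marked steps followed by $q_i$ unmarked steps. It does so by transferring $p_i$ units between one pair of counters and then $q_i$ units between another pair, reversing the directions at each repetition.

The second program empties a spare set of four counters and prepares $p_{i+1}$ and $q_{i+1}$ in them. It then builds up the number $(i+1)(\ell_{i-1}+p_{i+1}+q_{i+1})$ in an emptied counter. The length $\ell_{i-1}$ is available because two further counters take turns timing the stages. Once the second program has finished, the stage ends with the next complete pattern, and the two sets of four counters exchange roles.

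A counter changes by at most one in a step, so

$$\ell_i\ge(i+1)(\ell_{i-1}+p_{i+1}+q_{i+1}).$$

Hence $\ell_1+\dots+\ell_{i-1}=o(\ell_i)$, and the proportion of marked steps at the end of stage $i$ is $\theta_i+o(1)$. An unfinished pattern in stage $i+1$ has length $o(\ell_i)$. Throughout that stage, the proportion is therefore within $o(1)$ of a convex combination of $\theta_i$ and $\theta_{i+1}$. Its lower limit is $\theta$. ∎

**Theorem 2.9.** *For a real number $c$, the following are equivalent.*

(a) *$c=c(x_0)$ for a rational list with nonempty intersection and a rational $x_0$.*

(b) *$0\le c<1$, and $c$ is the upper limit of a computable sequence of rationals.*

(c) *There is a rational homogeneous list with $c^*=c$ and $c(x_0)=c$ for all $x_0$ in an open half space.*

*Proof.* Clearly (c) implies (a). Under (a), the iterates are computable rational vectors. So is $P_H(x_0)$, as one sees by trying all possible active sets. Rational approximations to $\|x_{kn}-P_H(x_0)\|^{1/k}$ with error at most $1/k$ have upper limit $c$. Also $c<1$ by (1.1). This proves (b).

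Assume (b). For $c=0$ a single half space proves (c). Otherwise choose rationals $0<\nu<c<\gamma<1$ and put

$$\theta=\frac{\log(\gamma/c)}{\log(\gamma/\nu)}\in(0,1).$$

Truncate the sequence in (b) to a closed rational subinterval of $(\nu,\gamma)$ containing $c$. Since $\theta$ is a computable, continuous, decreasing function of $c$, it is the lower limit of a computable sequence of rationals in $(0,1)$.

Take the machine of Lemma 2.8, and let $L$ be the corresponding integer in (2.4). Give the marked instructions weight $(\nu/\gamma)^{6L}$ and the others weight one. Since $6Lj(k)/k\to1$ and $j(k)$ takes every nonnegative integer value, (2.4) gives

$$c(x_0)=\gamma(\nu/\gamma)^{\theta}=c\qquad\text{if }\tau>0.$$

If $\tau=0$, then $c(x_0)=0$. This proves (c). ∎

There are bounded, increasing, computable sequences of rationals whose limits are not computable [16]. Thus there is a single rational list whose best constant $c^*$ is not a computable number.

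We turn to the other constant in (1.1).

**Theorem 2.10.** *Let $c\in(0,1)$ be rational. There is a computable sequence of rational homogeneous lists, of fixed length and dimension, for each of which $c^*=c$ and*

$$\rho^*=\sup_{x_0\ne0}\ \sup_{k\ge0}\ \frac{\|x_{kn}-P_H(x_0)\|}{c^k\|x_0\|}<\infty,$$

*such that no algorithm produces an upper bound for $\rho^*$ for every list in the sequence.*

*Proof.* Choose a rational $\gamma\in(c,1)$. Modify the universal machine so that it counts its steps. If it reaches the halting state after $T$ steps, it counts back to zero and then idles forever. Give the countdown weight one, and give every other instruction weight $\varphi=(c/\gamma)^{6L}$.

Let $N_j$ be the number of countdown steps among the first $j$. For the list associated with any Turing machine, (2.4) becomes

$$\|x_{kn}-P_H(x_0)\|\asymp\tau\,c^k\varphi^{-N_{j(k)}},\qquad k\ge2.$$

Whether or not the machine halts, $N_j$ is bounded. Together with Lemma 2.1(b) for $k=0,1$, this gives $c^*=c$ and $\rho^*<\infty$.

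If the halting state is reached after $T$ steps, then $\rho^*\ge b\varphi^{-T}$, where $b>0$ is computable from the input. An upper bound for $\rho^*$ would therefore bound $T$ and decide the halting problem. ∎

## 3. Independent normals and isotone regression.

We first record a case in which the rate can be determined. The proof uses the idea of a ball that traps the iterates, as in [13, section 2].

**Proposition 3.1.** *Let the list and $x_0$ be rational, with $H\neq\emptyset$, and let $I$ index the constraints active at $x^*=P_H(x_0)$. Suppose that*

(i) *the normals $a_i$, $i\in I$, are linearly independent, and*

(ii) *$x_0-x^*$ is a combination of these normals with strictly positive coefficients.*

*Then one can decide whether the algorithm terminates, and $c(x_0)$ is an algebraic number that can be computed from the data.*

*Proof.* Compute $x^*$ and $I$. Compute a ball $\mathcal B$ about $x^*$ that lies in the interior of $H_i$ for $i\notin I$, and in which every point of the form $x_0-\sum_{i\in I}\lambda_ia_i$ has all $\lambda_i>0$.

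A step that leaves a positive multiplier ends on the corresponding boundary. Since $x_m\to x^*$, running the algorithm eventually produces a $k$ with $x_{kn}\in\mathcal B$ and $\lambda_i=0$ for all $i\notin I$. Thereafter the steps with $i\notin I$ do nothing. The other steps stay in $\mathcal B$ by Lemma 2.1(a). They consequently leave positive multipliers, so they are projections onto their boundaries.

Thus $x_{(k+j)n}-x^*=T^jw$ for a known rational matrix $T$ and a known rational vector $w$. The algorithm terminates if and only if $T^dw=0$. Otherwise $c(x_0)$ is the largest modulus of a root of the minimal polynomial of $w$ with respect to $T$. ∎

Hypothesis (i) cannot be omitted. In Theorem 2.7 we have $H=\{0\}$, so the normals positively span $\mathbb R^d$ and (ii) holds for every $x_0$. The next construction will show that (ii) cannot be omitted either, however well conditioned the normals are.

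**Proposition 3.2.** *Let $M$ be rational and let $\eta\in(0,1)$. There are a rational $\delta\in(0,1)$ and a homogeneous list with linearly independent rational unit normals, whose Gram matrix $G$ satisfies $\|G-I\|<\eta$, with the following property. From any rational $v_0\ge0$ one can compute a rational $x_0$ such that*

$$\|x_{kn}-P_H(x_0)\|\asymp\delta^{3k/2}\bigl|v_{\lceil3(k-1)/2\rceil}\bigr|,\qquad k\ge2.$$

*The algorithm terminates if and only if some $v_j$ is zero.*

*Proof.* Let $A$ have the normals as its rows, and write $G=AA^{\rm T}=I-W$ and $q=Ax_0$. Since $x=x_0-A^{\rm T}\lambda$, the step (2.1) is

$$\lambda_i\leftarrow\bigl(q_i+(W\lambda)_i\bigr)_+.$$

Any rational symmetric $W$ with zero diagonal and $\|W\|<1$ arises in this way from a rational $A$, by the factorization used in Lemma 2.2. Any rational $q$ is then obtained from $x_0=A^{\rm T}G^{-1}q$. It suffices to specify the updates.

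The multipliers consist of $z\in\mathbb R^s$, a scalar $g$, and three layers $(u_p,h_p)\in\mathbb R^s\times\mathbb R$, indexed modulo 3. They are visited in the order

$$z,\ g,\ u_1,\ h_1,\ u_0,\ h_0,\ u_2,\ h_2.$$

With $K=3|v_0|/\delta$, the updates are

$$\begin{aligned}
z&\leftarrow\bigl(v_0+\delta[M^{\rm T}u_1+(h_1-|u_0|-g)\mathbf 1]\bigr)_+,\\
g&\leftarrow(K-\delta|z|)_+,\\
u_p&\leftarrow\delta\bigl(Mu_{p-1}+M^{\rm T}u_{p+1}+(h_{p+1}-h_p)\mathbf 1+E_pz\bigr)_+,\\
h_p&\leftarrow\delta\bigl(|u_{p-1}|-|u_p|+\chi_p|z|\bigr)_+.
\end{aligned}$$

Here $E_1=M$, $E_0=-\mathbf 1\mathbf 1^{\rm T}$, $E_2=0$, $\chi_1=1$, and $\chi_0=\chi_2=0$. The multipliers are nonnegative, so the $\ell_1$ norms are linear expressions. The coefficient matrix $W$ is symmetric, has zero diagonal, and does not depend on $v_0$. Choose $\delta$ so small that $\|W\|<\eta$ and $2C(C^2+1)\delta\le1$.

Put $\omega_j=\delta^jv_j$ and, for $j\ge1$, $\sigma_j=\delta(|\omega_{j-1}|-|\omega_j|)$. Since $|\omega_j|\le C\delta|\omega_{j-1}|$,

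$$\frac{|\omega_j|}{2C}\le\frac\delta2|\omega_{j-1}|\le\sigma_j\le\delta|\omega_{j-1}|.\tag{3.1}$$

It follows that, componentwise and for $j\ge0$,

$$M^{\rm T}\omega_{j+1}+\sigma_{j+1}\mathbf 1\le(C^2+1)\delta|\omega_j|\mathbf 1\le\frac{|\omega_j|}{2C}\mathbf 1.\tag{3.2}$$

The first cycle gives $z=v_0$ and $g=K-\delta|v_0|$. Layer 1 receives $(\omega_1,\sigma_1)$. Layer 0 remains zero, by (3.2) and the term $E_0z$. Layer 2 receives $(\omega_2,\sigma_2)$.

As long as layer 1 is zero or holds some $(\omega_j,\sigma_j)$, inequality (3.2) and $\delta g\ge2|v_0|$ show that every later visit sets $z=0$ and $g=K$.

Suppose now that layers $j$ and $j+1$ hold $(\omega_j,\sigma_j)$ and $(\omega_{j+1},\sigma_{j+1})$, that the third layer is zero, and that layer $j$ is the next to be visited. This is the situation for $j=1$ after the first cycle. By (3.1) and (3.2), the visit sets $u_j=0$, and then it sets $h_j=0$. The next layer visited is $j-1\equiv j+2$, and it receives $(\omega_{j+2},\sigma_{j+2})$. After these two visits the same situation holds with $j+1$ in place of $j$.

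Hence $\lambda$ tends to the vector $\lambda^*$ with $g=K$ and all other entries zero. After cycle $k\ge2$, the smallest index held by a layer is $j=1+\lceil3(k-1)/2\rceil$. By (3.1), $\|\lambda-\lambda^*\|\asymp|\omega_{j-1}|$. Since $x-P_H(x_0)=-A^{\rm T}(\lambda-\lambda^*)$ and $A^{\rm T}$ is injective, both assertions follow. ∎

We next consider isotone regression with unit weights on a finite partially ordered set. Its cone is described without redundancy by the half spaces $\{x(p)\le x(q)\}$ for which $q$ covers $p$. An *isotone list* contains each of these half spaces exactly once. With the normal $a$ given by $\langle a,x\rangle=x(p)-x(q)$, the quantity $g$ in (2.1) is $(x(p)-x(q))/2$.

To begin with, we also allow hyperplanes $\{x(p)=x(q)\}$, whose projections average two coordinates. A *register* is a pair of coordinates with values $(\alpha,-\alpha)$; it is said to hold $\alpha$. The inequality from its first coordinate to its second acts on $\alpha$ exactly as a gate.

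**Lemma 3.3.** *Let $T$ be an integer matrix. For every sufficiently large integer $h$, the map $2^{-h}T$ can be carried out by averaging pairs of coordinates that belong to different registers. The result is placed in prescribed empty registers, and the input and auxiliary registers are left empty.*

*Proof.* Consider two registers holding $\alpha$ and $\alpha'$. Averaging corresponding coordinates puts $(\alpha+\alpha')/2$ in both. Averaging crosswise puts $(\alpha-\alpha')/2$ in the first and its negative in the second. The first operation followed by the second empties both.

Choose $b$ with $2^b>\sum_{ij}|T_{ij}|$. Using empty registers, turn each input $\alpha_j$ into $2^b$ copies of each of $\pm2^{-b-1}\alpha_j$. For output $i$, select $|T_{ij}|$ unused copies of the appropriate sign for each $j$. Add empty registers, including the target, to make $2^b$ in all. Then $b$ stages of pairwise averaging put their mean, $2^{-2b-1}(T\alpha)_i$, in the target.

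Further factors of $1/2$ are obtained by averaging with empty registers. Finally, empty all registers used except the targets. ∎

We remove the hyperplanes by taking many copies of the construction, indexed by the vertices of a cube.

**Proposition 3.4.** *For every rational $M$ there are an isotone list and a number $\gamma\in(0,1)$, with $\gamma^2$ rational, having the following property. From any rational $v_0\ge0$ one can compute a rational $x_0$ such that $P_H(x_0)=0$ and*

$$\|x_{kn}\|\asymp\gamma^k|v_{\lfloor k/2\rfloor}|,\qquad k\ge1.$$

*Proof.* Multiplying $M$ by a positive integer multiplies $v_j$ by the $j$th power of that integer. Since $\varepsilon$ below may be arbitrarily small, we may assume that $M$ is integral.

The map $T_1$ can be performed in three parts: replace $z'$ by $\varepsilon(z',z')$, multiply the first copy by $\varepsilon$, and form $(w,w)$ from that copy and $z''$. Each part, and also $T_2$, is $\varepsilon$ times a fixed integer matrix. Take $\varepsilon=2^{-h}$ so small that Lemmas 2.4 and 3.3 apply and $\|T_1\|,\|T_2\|\le1/2$.

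One round is then a list of averagings and gates on a finite set $V$ of coordinates. The gates occupy disjoint pairs, and no such pair is ever averaged. Let $y_k\in\mathbb R^V$ be the vector after $k$ rounds. It satisfies $\|y_k\|=\sqrt2\,\|z_k\|$ and $\|y_{k+1}\|\le\|y_k\|/2$.

Number the averagings $1,\dots,N$, and let $\psi_i$ be the transposition of the two coordinates in averaging $i$. On $V\times\{0,1\}^N$ introduce the following arcs.

- For averaging $i$, take $(p,\omega)\to(\psi_i(p),\omega+\mathbf e_i)$ for all $p\in V$ and all $\omega$ with $\omega_i=0$. Here $\mathbf e_i$ is the $i$th unit vector.
- For a gate $y(p)\le y(q)$, take $(p,\omega)\to(q,\omega)$ for all $\omega$.

Arcs of the first kind increase $|\omega|$, and arcs of the second kind are disjoint. The graph is therefore acyclic and generates a partial order.

We check that every arc is a cover relation. This is clear for the second kind. A longer path from $(p,\omega)$ to $(\psi_i(p),\omega+\mathbf e_i)$ would have to consist of a gate $(p,q)$, one arc in direction $i$, and a gate $(\psi_i(q),\psi_i(p))$. Since the gates are disjoint and $\psi_i$ is a transposition, this forces $\psi_i$ to exchange $p$ and $q$. That case has been excluded.

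Replace each operation of the round by its group of arcs, in any order; the arcs in one group are disjoint. The result is an isotone list. Choose a rational $K>2\|y_0\|$ and put

$$x_0(p,\omega)=y_0(p)+K\sum_{i=1}^N(1-2\omega_i).$$

We claim that after each group, $x(p,\omega)$ equals the current value $y(p)$ in the original list plus those terms $K(1-2\omega_i)$ whose groups have not yet been visited.

For a gate, the additional terms agree at the two ends of each arc, so the step is the same as in the original list. At the first visit to an arc in direction $i$,

$$g=K+\tfrac12\bigl(y(p)-y(\psi_i(p))\bigr),$$

and at later visits $g=\frac12(y(p)-y(\psi_i(p)))$. Over all visits, the terms involving $y$ have total modulus at most $\sum_k\|y_k\|<K$. The multiplier therefore stays positive, and every visit averages the two ends of the arc. The first visit to the group also removes $K(1-2\omega_i)$ from all coordinates. This proves the claim by induction.

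Thus $x_{kn}(p,\omega)=y_k(p)$ for $k\ge1$, and Lemma 2.4 completes the proof. ∎

**Theorem 3.5.** *Let $\eta\in(0,1)$. Each of the following classes contains a fixed rational list with properties* (a) *and* (b):

- *the homogeneous lists with linearly independent unit normals and $\|G-I\|<\eta$;*
- *the isotone lists.*

(a) *There is a $\gamma\in(0,1)$ such that from any Turing machine one can compute an integer vector $x_0$ for which Dykstra's algorithm terminates if the machine halts, and $c(x_0)=\gamma$ otherwise.*

(b) *For some integer vector $x_0$, the rate $c(x_0)$ is not a computable number.*

*Proof.* Take a noncomputable $\theta\in(0,1)$ that is the limit of a computable sequence of rationals in $(0,1)$ [16]. Combine two counter machines, using disjoint sets of states. The first is the universal machine with the weights of Theorem 2.7. The second is the machine of Lemma 2.8 for $\theta$, with weight $1/2$ on marked instructions and weight one elsewhere.

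Apply Lemma 2.6, followed by Proposition 3.2 or 3.4. We obtain a fixed list and, for each initial configuration, a rational $x_0$ with

$$\|x_{kn}-P_H(x_0)\|\asymp\gamma^kt_{j(k)},\qquad j(k)=\alpha k+O(1).$$

Here $\gamma^2$ is rational, and $\alpha$ is $1/2$ or $1/6$, respectively. By homogeneity, $x_0$ can be scaled to an integer vector. Starting in the first machine gives (a). Starting in the second gives $c(x_0)=\gamma2^{-\alpha\theta}$, which is not computable. ∎

The error of a given iterate can always be bounded during the run, as in [13], and (1.1) always supplies an upper estimate for the rate. The results above show that such estimates cannot be completed to an algorithm for the exact rate, even for isotone regression or for nearly orthogonal constraints. Our constructions rely on exact arithmetic, and we have made no attempt to keep their dimensions small. Theorem 3.5 concerns $c(x_0)$. We do not know whether the worst-case constant $c^*$ is computable when $H$ is required to have nonempty interior.
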